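# Determination of viscous damage processes from boundary forces and displacements in 2D and 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damage inside a workpiece cannot be observed directly, although any attempt to control it depends on it. We ask whether it can be inferred from the way the surface moves under boundary forces. The setting is a phase-field damage model for Kelvin–Voigt media with smoothly penalized irreversibility, on a smooth domain in two or three dimensions. The viscosity tensor is known, constant and of arbitrary anisotropy. The stiffness is this tensor multiplied by an unknown nondecreasing function $\mathsf c$ of the phase field $\chi$. The damage potential, the penalty function, the volume force and the initial values are unknown as well.

We prove that the force-to-displacement map on the whole boundary determines the stiffness at every interior point and time, provided that $\mathsf c'(\chi)>0$ on the boundary. If $\mathsf c'(\chi)>0$ throughout the body, the map also determines the displacement and the volume force. Up to a constant shift of $\chi$, it then determines the phase field and the nonlinearities at the values attained. It suffices to use test loads which change the phase field arbitrarily little. The key step shows that rapidly rotating boundary forces act as a boundary source for the phase field.

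*AMS Subject classifications:* 35R30, 35M33, 35Q74, 74A45, 74D10.

*Keywords:* inverse boundary value problem, damage processes, phase-field model, viscoelasticity, anisotropy.

## 1 Introduction

Phase-field models describe the deterioration of a solid by a scalar field which lowers the stiffness and is driven by the stored elastic energy, see [9]. Farshbaf-Shaker and Heinemann [7, 8] studied how to steer this field by boundary forces and derived a first-order optimality system. To set up that system one must know the initial damage, the volume forces and the damage law. For a component in service none of these is usually available. It is therefore natural to ask whether the boundary forces which serve as controls can also serve as probes.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a smooth bounded domain with boundary $\Gamma$ and outer normal $\nu$. For $T>0$ write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The state system of [8] is

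$$
\begin{aligned}
&u_{tt}-\operatorname{div}\big(\mathsf c(\chi)\mathbf C\varepsilon(u)+\mathbb D\varepsilon(u_t)\big)=\ell &&\text{in }Q,\\
&\chi_t+\xi(\chi_t)-\Delta\chi_t-\Delta\chi+\tfrac12\mathsf c'(\chi)\mathbf C\varepsilon(u):\varepsilon(u)+f'(\chi)=0 &&\text{in }Q,\\
&\big(\mathsf c(\chi)\mathbf C\varepsilon(u)+\mathbb D\varepsilon(u_t)\big)\nu=b,\qquad \partial_\nu(\chi+\chi_t)=0 &&\text{on }\Sigma,\\
&u(0)=u^0,\quad u_t(0)=v^0,\quad \chi(0)=\chi^0 &&\text{in }\Omega.
\end{aligned}\tag{1}
$$

Here $u$ is the displacement, $\varepsilon(u)$ its symmetric gradient, $\chi$ the phase field and $\mathbb D=\mu\mathbf C$ the viscosity tensor. The function $\xi$ penalizes healing. We regard $\Omega$, $\mathbf C$ and $\mu$ as known and call

$$\mathcal M=(\mathsf c,f,\xi,\ell,u^0,v^0,\chi^0)$$

a *specimen*. We study the following problem.

> **(IP)** *Determine the state $(u,\chi)$ and the specimen $\mathcal M$ from the force-to-displacement map $\Lambda:b\mapsto u|_\Sigma$.*

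The answer is Theorem 3.11. Fix a load $b$ and suppose that $\Lambda$ is known for those loads whose phase field is uniformly close to the one produced by $b$. Under the assumptions (A1)–(A5) below, which include $\mathsf c'\ge0$, we show:

- If $\mathsf c'(\chi)>0$ on $\overline\Sigma$, then the stiffness $\mathsf c(\chi)$ is determined in $\overline Q$.
- If $\mathsf c'(\chi)>0$ on $\overline Q$, then so are $u$, $\ell$, $f'(\chi)$ and $\xi(\chi_t)$, and $\chi$ is determined up to an additive constant.

The time $T$ may be arbitrarily short. The additive constant is a symmetry of (1). The second statement fails in general without its positivity condition, see Remark 3.12.

The difficulty is that $\chi$ is neither prescribed nor measured on $\Gamma$. The usual strategy is to linearize and to probe with exponentially growing solutions. In a strained body, however, the linearized damage law couples all points of $\Omega$ through the inverse of the Neumann operator $1+\xi'(\chi_t)-\Delta$. This inverse is not uniformly bounded in exponentially weighted norms. To replace it by a better inverse we must be free to change the boundary condition for $\chi$.

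The quadratic coupling term provides this freedom. A boundary force of high frequency $\omega$ produces a strain confined to a layer of width $\omega^{-1/2}$. We choose a rotating polarization, for which the energy in the layer does not oscillate to leading order. As $\omega\to\infty$, the layer disappears from the momentum balance and leaves the condition $\partial_\nu(\chi+\chi_t)=-\mathsf c'(\chi)g$, where $g>0$ is at our disposal. The same layer measures $\mathsf c(\chi)$ on $\Sigma$. This gives access to the full Cauchy data of the linearized system, which we then probe with wave packets.

We next relate the result to earlier work. Damage laws have been identified from full-field displacement data in [6], and parameter identification for a quasi-static damage model is analyzed in [10]. Uniqueness from boundary data for static isotropic elasticity is treated in [12] for $n=2$ and in the preprint [18] for $n=3$. The closest results for viscoelastic media concern scalar equations: the linear Kelvin–Voigt equation [19, 20] and a quasilinear strongly damped wave equation [16]. In [19, 20] the viscosity is recovered, whereas we assume it known. None of these boundary results involves an internal variable with its own evolution law. We know of no earlier uniqueness theorem from boundary data for an evolving damage model.

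Several of our tools are borrowed. Linearization of the boundary map goes back to Isakov [13], and boundary determination by oscillating data to Kohn and Vogelius [15]. Generating a missing input by fast oscillations in a quadratic term is a familiar idea in control theory [2]. The wave packets are a vector-valued version of the parabolic geometric optics solutions in [4, 5]. For the phase field we use Hähner's periodic variant [11] of the construction of Sylvester and Uhlmann [21]. That a nonlinearity can make a source term identifiable was observed for scalar semilinear equations in [14, 17].

**Structure of the paper.** Section 2 contains the assumptions and the well-posedness results that we need. In Section 3 we gain access to the boundary values of the phase field, construct the wave packets and derive the uniqueness theorem. Section 4 lists open problems.

## 2 Assumptions and preliminary results

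**Assumptions**

- **(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded connected $C^\infty$-domain.
- **(A2)** $\mathbf C$ is a constant, symmetric, positive definite linear map on $\mathbb R^{n\times n}_{\rm sym}$, and $\mathbb D=\mu\mathbf C$ with $\mu>0$.
- **(A3)** $\mathsf c\in C^2(\mathbb R)$ satisfies $\mathsf c\geq0$ and $\mathsf c'\ge0$, and $\mathsf c,\mathsf c',\mathsf c''$ are bounded.
- **(A4)** $f\in C^2(\mathbb R)$ and $\xi\in C^1(\mathbb R)$, with $f''$ and $\xi'$ bounded, $\xi'\ge0$, and $\xi=0$ on $(-\infty,0]$.
- **(A5)** $\ell\in L^2(Q)$, $u^0\in H^2(\Omega)$, $v^0\in H^1(\Omega)$ and $\chi^0\in H^2(\Omega)$.

We use the same symbols for spaces of scalar and vector-valued functions. As in [8], loads belong to

$$\mathcal B=L^2(0,T;H^{1/2}(\Gamma))\cap H^1(0,T;L^2(\Gamma))\subset L^2(0,T;L^4(\Gamma)).$$

Put $Y=W^{1,4}(\Omega)$ and $Z=W^{1,4/3}(\Omega)^*$. Then $H^2\Subset Y\subset C(\overline\Omega)$ and $L^2\subset Z\subset (H^1)^*$. Multiplication by a function in $Y$ is bounded on $Z$. We define

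$$
\langle r\delta_\Gamma,\psi\rangle=\int_\Gamma r\psi,\qquad
\langle\operatorname{Div}S,\varphi\rangle=-\int_\Omega S:\varepsilon(\varphi),\qquad
\langle\Delta_N\chi,\psi\rangle=-\int_\Omega\nabla\chi\cdot\nabla\psi .
$$

Note that $r\delta_\Gamma\in Z$ for $r\in L^4(\Gamma)$. Further, set

$$\mathcal Lv=-\operatorname{Div}\mathbb D\varepsilon(v),\qquad Lv=-\operatorname{div}\mathbb D\varepsilon(v),\qquad \mathsf w(v)=\tfrac12\mathbf C\varepsilon(v):\varepsilon(v).$$

For smooth $v$ we have $\mathcal Lv=Lv+\mathbb D\varepsilon(v)\nu\,\delta_\Gamma$. The symbol $\partial_t^{-1}$ denotes integration from the initial time.

We use the following classical regularity result. The operators $1+\mathcal L$ and $1-\Delta_N$ are isomorphisms $H^1\to(H^1)^*$ and $Y\to Z$, and their inverses map $L^2$ into $H^2$. This follows from Korn's inequality and [1] by transposition and interpolation, cf. [3]. By the maximum principle, $G=(1-\Delta_N)^{-1}$ preserves nonnegativity, and $G\delta_\Gamma>0$ on $\overline\Omega$.

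**Lemma 2.1.** *Let $v_t+\mathcal Lv=F+P$ with $v(0)=0$ and $P(0)=0$. Then $y=v-(1+\mathcal L)^{-1}P$ satisfies, on every interval $(0,t)\subset(0,T)$ and with $C$ independent of $t$,*

$$
\begin{aligned}
\|y\|_{L^2(H^2)\cap H^1(L^2)}&\le C\big(\|F\|_{L^2(L^2)}+\|P_t\|_{L^2((H^1)^*)}\big),\\
\|y\|_{C(H^2)\cap H^1(H^1)}&\le C\big(\|F\|_{L^2(H^1)}+\|P_t\|_{L^2((H^1)^*)}\big).
\end{aligned}
$$

*In particular,*

$$\|v\|_{C(Y)\cap H^1(H^1)}\le C\big(\|F\|_{L^2(H^1)}+\|P_t\|_{L^2(Z)}\big).\tag{2}$$

**Proof.** With $z=(1+\mathcal L)^{-1}P$ we have $y_t+\mathcal Ly=F+z-z_t$ and $y(0)=0$. The realization of $\mathcal L$ in $L^2$ is self-adjoint and nonnegative, with form domain $H^1$ and domain contained in $H^2$. The two estimates are its maximal $L^2$-regularity in the spaces $L^2$ and $H^1$. ∎

We embed (1) into a family with an additional boundary input $g\in C(\overline\Sigma)$. Set $\mathcal F(u,\chi)=\Delta_N\chi-f'(\chi)-\mathsf c'(\chi)\mathsf w(u)$ and consider

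$$u_{tt}+\mathcal Lu_t=\operatorname{Div}\big(\mathsf c(\chi)\mathbf C\varepsilon(u)\big)+\ell+b\delta_\Gamma,\tag{3}$$

$$\chi_t-\Delta_N\chi_t+\xi(\chi_t)=\mathcal F(u,\chi)-\mathsf c'(\chi)g\delta_\Gamma,\tag{4}$$

with the initial values of (1). For $g=0$ this is the weak form of (1). We use the spaces

$$\dot{\mathcal U}=H^1(0,T;H^1)\cap H^2(0,T;(H^1)^*),\qquad \mathcal U=\dot{\mathcal U}\cap C([0,T];Y),\qquad \dot{\mathcal Q}=\dot{\mathcal U}\times H^1(0,T;H^1).$$

**Proposition 2.2 (Well-posedness).** *For $(b,g)\in\mathcal B\times C(\overline\Sigma)$, system (3)–(4) has a unique solution $(u[b,g],\chi[b,g])\in\mathcal U\times C^1([0,T];Y)$. The solution map is Lipschitz continuous on bounded sets. On such sets, moreover,*

$$\|u[b,g]-u[b,\tilde g]\|_{C(Y)}+\|\chi[b,g]-\chi[b,\tilde g]\|_{C(Y)}\le C\|g-\tilde g\|_{L^1(0,T;C(\Gamma))}.\tag{5}$$

**Proof.** Let $\chi\in C([0,T];Y)$ be given. After integration in time, (3) becomes the equation of Lemma 2.1 for $v=u-u^0$, with $F=v^0$ and with $P_t$ equal to the right-hand side of (3). By (2), Picard iteration and Gronwall's lemma, it has a unique solution $u_\chi\in\mathcal U$. Since $\mathsf c$ is bounded, $u_\chi$ is bounded independently of $\chi$. Applying (2) to differences gives

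$$\|u_\chi-u_{\tilde\chi}\|_{C([0,t];Y)}\le C\|\chi-\tilde\chi\|_{L^2(0,t;Y)}.$$

By strong monotonicity, $\Phi=(1-\Delta_N+\xi)^{-1}$ is Lipschitz from $(H^1)^*$ to $H^1$. The identity $\Phi(r)=G(r-\xi(\Phi(r)))$ shows that it is also Lipschitz from $Z$ to $Y$. Thus (4) reads

$$\chi_t=\Phi\big(\mathcal F(u_\chi,\chi)-\mathsf c'(\chi)g\delta_\Gamma\big).\tag{6}$$

This is a causal differential equation in $Y$ with a globally Lipschitz right-hand side. Picard iteration and Gronwall's lemma yield all assertions. ∎

By uniqueness, for $n=2$ and $g=0$ this solution coincides with the strong solution used in [7, 8].

Given a solution $(u,\chi)$, we abbreviate

$$\gamma=\mathsf c(\chi),\quad \beta=\mathsf c'(\chi),\quad m=1+\xi'(\chi_t),\quad E=\beta\,\mathbf C\varepsilon(u),\quad V=f''(\chi)+\mathsf c''(\chi)\mathsf w(u).$$

Then $\gamma,\beta,m\in C(\overline Q)$, $E\in C([0,T];L^4)$ and $V\in C([0,T];L^2)$. For data $(\dot h,j)$ in $\mathcal D=L^2(\Sigma)\times L^2(0,T;H^{-1/2}(\Gamma))$, the linearized system with zero initial values is

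$$\dot u_{tt}+\mathcal L\dot u_t=\operatorname{Div}\big(\gamma\mathbf C\varepsilon(\dot u)+\dot\chi E\big)+\dot h\delta_\Gamma,\tag{7}$$

$$-\Delta_N(\dot\chi_t+\dot\chi)+m\dot\chi_t+V\dot\chi+E:\varepsilon(\dot u)=j\delta_\Gamma.\tag{8}$$

**Proposition 2.3 (Linearization).**

*(i) System (7)–(8) has a unique solution in $\dot{\mathcal Q}$, which depends continuously and causally on $(\dot h,j)\in\mathcal D$. The same holds if $j$ is replaced by $j-\varkappa\dot\chi$ with $\varkappa\in L^\infty(\Sigma)$.*

*(ii) Let $\dot h,\phi,\dot\phi$ be smooth. As $\lambda\to0$, the difference quotients of the states with inputs $(b+\lambda\dot h,(\phi+\lambda\dot\phi)^2)$ converge weakly in $\dot{\mathcal Q}$ to the solution of (7)–(8) with*

$$j=-2\beta\phi\dot\phi-\mathsf c''(\chi)\phi^2\dot\chi.\tag{9}$$

*This $j$ is the weak limit of the difference quotients of $-\mathsf c'(\chi)g$.*

**Proof.** We argue as in [8, Section 3.1].

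(i) Test with $(\dot u_t,\dot\chi_t)$. Since $m\ge1$, the principal terms control $\|\varepsilon(\dot u_t)\|_{L^2}^2+\|\dot\chi_t\|_{H^1}^2$. By $H^1\subset L^4$ and the trace theorem, the remaining terms without data are bounded by

$$C(\|\dot u\|_{H^1}+\|\dot\chi\|_{H^1})(\|\dot u_t\|_{H^1}+\|\dot\chi_t\|_{H^1}).$$

Korn's inequality, Gronwall's lemma and a Galerkin scheme give the claim.

(ii) By Proposition 2.2 the quotients are bounded in $\dot{\mathcal Q}$. Moreover $\chi$ and $\chi_t$ converge uniformly, and $\varepsilon(u)$ converges in $C([0,T];L^4)$. The mean value theorem therefore allows us to pass to the limit in each term. The limit is unique by (i). ∎

From now on, $\mathcal M_1$ and $\mathcal M_2$ are two specimens satisfying (A1)–(A5) with the same $\Omega,\mathbf C,\mu$. An index $i$ refers to $\mathcal M_i$. We fix a load $b\in\mathcal B$.

**Assumptions**

- **(M1)** There is $\delta_0>0$ such that $\Lambda_1(b+h)=\Lambda_2(b+h)$ for all $h\in C^\infty(\overline\Sigma)$ with $\|\chi_1[b+h,0]-\chi_1[b,0]\|_{C(\overline Q)}<\delta_0$.
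- **(M2)** $\mathsf c_1'(\chi_1[b,0])>0$ on $\overline\Sigma$.
- **(M3)** $\mathsf c_1'(\chi_1[b,0])>0$ on $\overline Q$.

## 3 Analysis of the inverse problem (IP)

Throughout this section we assume (M1) and (M2). Assumption (M3) is used only where stated.

Let $\mathcal P$ be the set of all $\phi\in C^\infty(\overline\Sigma)$ which vanish at $t=0$ and are positive for $t>0$. We call a pair $(h,\phi)\in C^\infty(\overline\Sigma)\times\mathcal P$ *admissible* if

$$\|\chi_1[b+h,\phi^2]-\chi_1[b,0]\|_{C(\overline Q)}<\delta_0 .$$

Its states are $(u_i,\chi_i)=(u_i,\chi_i)[b+h,\phi^2]$. After decreasing $\delta_0$, every admissible pair has $\beta_1>0$ on $\overline\Sigma$, and on $\overline Q$ if (M3) holds.

We write $\eta\odot p=\frac12(\eta\otimes p+p\otimes\eta)$ and define the acoustic tensor by

$$N(\eta)p\cdot q=\mathbb D(\eta\odot p):(\eta\odot q).$$

It is symmetric, it is positive definite for $\eta\neq0$, and $L=-N(\nabla)$. All products are extended bilinearly to complex vectors.

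### 3.1 Oscillating loads and the boundary values of the phase field

This part consists of three steps:

- Proposition 3.1: oscillating loads simulate the input $g$.
- Proposition 3.2: they also measure the stiffness on $\Sigma$.
- Proposition 3.4: the two linearized systems have the same Cauchy data.

Let $\mathsf d=\operatorname{dist}(\cdot,\Gamma)$. Fix a collar of $\Gamma$ in which $\mathsf d$ and the projection $\pi$ onto $\Gamma$ are smooth. Functions on $\Sigma$ are extended constantly along normals and then cut off inside the collar. For $\omega\ge1$ put

$$B=N(\nabla\mathsf d)^{-1/2},\qquad \zeta=e^{i\pi/4}\sqrt\omega,\qquad p=e_1+ie_2,\qquad \kappa^2=2\sqrt2\,\mu .$$

For $\phi\in\mathcal P$ define

$$\mathbf U=\kappa\,\omega^{-1/4}\phi\,e^{i\omega t}e^{-\zeta\mathsf dB}B^{1/2}p,\qquad U_\omega=\operatorname{Re}\mathbf U,\qquad h_\omega=\mathbb D\varepsilon(\partial_tU_\omega)\nu .$$

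These functions do not depend on the specimen.

Let $\mathsf e=e^{-c_0\sqrt\omega\,\mathsf d}$ in the collar, with $c_0>0$ small, and $\mathsf e=0$ elsewhere. Then $\|\mathsf e\|_{L^q}\le C\omega^{-1/(2q)}$. Since $\zeta^2N(\nabla\mathsf d)B^2=i\omega$, the leading terms of $\mathbf U_t$ and $L\mathbf U$ cancel. Differentiation, and an integration by parts in time for the last bound, give

$$
\begin{gathered}
\varepsilon(\mathbf U)=-\zeta\,\nabla\mathsf d\odot B\mathbf U+O(\omega^{-1/4}\mathsf e),\\
|\varepsilon(\mathbf U)|+|\mathbf U_t+L\mathbf U|\le C\omega^{1/4}\mathsf e,\qquad
|\partial_t^{-1}\varepsilon(\mathbf U)|\le C\omega^{-3/4}.
\end{gathered}\tag{10}
$$

In particular,

$$\mathsf w(U_\omega)=\frac1{4\mu}\Big(\omega\,\mathbf U\cdot\overline{\mathbf U}+\operatorname{Re}(\zeta^2\,\mathbf U\cdot\mathbf U)\Big)+O(\mathsf e).$$

The matrix $B$ is constant along normals, and for $\operatorname{Re}\zeta_1,\operatorname{Re}\zeta_2>0$ we have

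$$\int_0^\infty e^{-\zeta_1 sB}B^{1/2}q_1\cdot e^{-\zeta_2sB}B^{1/2}q_2\,ds=\frac{q_1\cdot q_2}{\zeta_1+\zeta_2}.\tag{11}$$

Now $p\cdot p=0$ and $p\cdot\bar p=2$. Hence the leading part of $\mathsf w(U_\omega)$ integrates along each normal to $\phi^2$, up to an exponentially small error. The absence of an oscillating part matters because $\xi$ is nonlinear.

The traces of $\psi\in W^{1,4/3}$ on the level sets of $\mathsf d$ in the collar are uniformly bounded in $L^{4/3}$. Together with integration along normals this gives

$$\omega^{1/2}\|\mathsf e\psi\|_{L^1}+\omega^{3/8}\|\mathsf e\psi\|_{L^{4/3}}+\omega^{5/8}\|\mathsf e(\psi-\psi\circ\pi)\|_{L^1}\le C\|\psi\|_{W^{1,4/3}}.$$

The Jacobian of the normal coordinates is $1+O(\mathsf d)$. Consequently, uniformly in $t$ and for every $r\in L^4(\Omega)$,

$$
\|\omega^{1/2}\mathsf e\|_Z\le C,\qquad
\|\omega^{1/4}\mathsf e\,r\|_Z\le C\omega^{-1/8}\|r\|_{L^4},\qquad
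\|\mathsf w(U_\omega)-\phi^2\delta_\Gamma\|_Z\le C\omega^{-1/8}.\tag{12}
$$

The first two bounds also hold for all functions of smaller modulus.

**Proposition 3.1 (Oscillating loads act as a damage source).** *For any specimen, $\tilde b\in\mathcal B$ and $\phi\in\mathcal P$, let $(u_\omega,\chi_\omega)$ and $(u,\chi)$ be the states with inputs $(\tilde b+h_\omega,0)$ and $(\tilde b,\phi^2)$. Then, as $\omega\to\infty$,*

$$u_\omega-U_\omega\to u\ \text{ in }L^2(0,T;Y),\qquad \chi_\omega\to\chi\ \text{ in }C([0,T];Y).$$

**Proof.** Put $\gamma_\omega=\mathsf c(\chi_\omega)$ and $w=u_\omega-U_\omega-u$. Integrating (3) in time and using $U_\omega(0)=0$, we split $w=w^\sharp+w^\flat$. Both parts vanish at $t=0$ and solve

$$
\begin{aligned}
w^\sharp_t+\mathcal Lw^\sharp&=F_\omega+P_\omega,\\
w^\flat_t+\mathcal Lw^\flat&=\operatorname{Div}\partial_t^{-1}\big(\gamma_\omega\mathbf C\varepsilon(w)+(\gamma_\omega-\gamma)\mathbf C\varepsilon(u)\big),
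\end{aligned}
$$

where $F_\omega=-(\partial_t+L)U_\omega$ and $P_\omega=\operatorname{Div}\partial_t^{-1}(\gamma_\omega\mathbf C\varepsilon(U_\omega))$. Applying (2) to $w^\flat$ and then Gronwall's lemma yields

$$\|w\|_{L^2(0,t;Y)}\le C\big(\|w^\sharp\|_{L^2(0,T;Y)}+\|\gamma_\omega-\gamma\|_{L^2(0,t;L^\infty)}\big).\tag{13}$$

*Step 1: a crude bound.* By (10), $F_\omega$ is bounded in $L^2(Q)$ and $\|\partial_tP_\omega\|_{L^2(Z)}\le C\omega^{1/8}$. Lemma 2.1 gives $\|w^\sharp\|_{L^2(Y)}\le C\omega^{1/8}$. Since $\mathsf c$ is bounded, (13) implies $\|u_\omega\|_{L^2(Y)}\le C\omega^{1/8}$. Hence $\|\mathsf w(u_\omega)\|_{L^1(L^2)}\le C\omega^{1/4}$, and (6) with Gronwall's lemma gives

$$\|\partial_t\chi_\omega\|_{L^1(Y)}\le C\omega^{1/4}.$$

*Step 2: $w^\sharp\to0$ in $L^2(Y)$.* Integrating by parts in time and using (10) and Step 1, we find

$$\|\partial_t^{-1}(\gamma_\omega\mathbf C\varepsilon(U_\omega))\|_{L^\infty(Q)}\le C\omega^{-3/4}\big(1+\|\partial_t\gamma_\omega\|_{L^1(L^\infty)}\big)\le C\omega^{-1/2}.$$

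Thus $(1+\mathcal L)^{-1}P_\omega\to0$ in $C(Y)$. By (10), $\partial_tP_\omega$ is bounded in $L^2((H^1)^*)$. Lemma 2.1 then bounds $w^\sharp-(1+\mathcal L)^{-1}P_\omega$ in $L^2(H^2)\cap H^1(L^2)$, which embeds compactly into $L^2(Y)$. Since $F_\omega\rightharpoonup0$ in $L^2(Q)$, every limit point solves $y_t+\mathcal Ly=0$ with $y(0)=0$ and therefore vanishes. In particular, $w$ is bounded in $L^2(Y)$ by (13).

*Step 3: the damage law.* The difference of the coupling terms in the two damage laws is

$$
\begin{aligned}
&\mathsf c'(\chi)\big(\mathsf w(U_\omega)-\phi^2\delta_\Gamma\big)+\big(\mathsf c'(\chi_\omega)-\mathsf c'(\chi)\big)\big(\mathsf w(U_\omega)+\mathsf w(u)\big)\\
&\qquad+\mathsf c'(\chi_\omega)\big(\mathbf C\varepsilon(U_\omega):\varepsilon(u+w)+\mathsf w(u+w)-\mathsf w(u)\big).
\end{aligned}
$$

By (12), its norm in $Z$ is at most $C(\omega^{-1/8}+\|\chi_\omega-\chi\|_Y+\|w\|_Y+\|w\|_Y^2)$. We insert this into (6) and use (13) and the boundedness of $w$ in $L^2(Y)$. This gives

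$$\|(\chi_\omega-\chi)(t)\|_Y\le C\big(\omega^{-1/8}+\|w^\sharp\|_{L^2(Y)}+\|\chi_\omega-\chi\|_{L^2(0,t;Y)}\big).$$

Gronwall's lemma, Step 2 and (13) complete the proof. ∎

**Proposition 3.2 (Boundary determination).** *For every admissible pair, $u_1=u_2$ and $\gamma_1=\gamma_2$ on $\overline\Sigma$.*

**Proof.** Apply Proposition 3.1 with $\tilde b=b+h$ to both specimens. For large $\omega$ the load $b+h+h_\omega$ is covered by (M1), so $z=u_{1,\omega}-u_{2,\omega}$ vanishes on $\Sigma$. Since $z\to u_1-u_2$ in $L^2(Y)$, the first claim follows.

The stresses $\sigma_i=\gamma_{i,\omega}\mathbf C\varepsilon(u_{i,\omega})$ are bounded in $L^2(Q)$, and

$$z_{tt}+\mathcal Lz_t=\operatorname{Div}(\sigma_1-\sigma_2)+\ell_1-\ell_2.$$

Testing with $z_t$ shows that $z_t$ is bounded in $L^2(H^1)$. For $\phi^*\in C_c^\infty(\Sigma)$ put

$$\mathbf U^*=\omega^{-1/4}\phi^*e^{-i\omega t}e^{-\zeta\mathsf dB}B^{1/2}\bar p.$$

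As in (10), both $\varepsilon(\mathbf U^*)$ and $-\mathbf U^*_t+L\mathbf U^*$ are $O(\omega^{1/4}\mathsf e)$. They therefore tend to zero in $L^\infty(L^{4/3})$. We test with $\mathbf U^*$ and use $z_t|_\Sigma=0$:

$$\int_Q(\sigma_1-\sigma_2):\varepsilon(\mathbf U^*)=\int_Q(\ell_1-\ell_2)\cdot\mathbf U^*-z_t\cdot(-\mathbf U_t^*+L\mathbf U^*)\longrightarrow0.$$

The functions $u_{i,\omega}-U_\omega$ are bounded in $L^2(Y)$, and $\gamma_{i,\omega}\to\gamma_i$ uniformly. Hence

$$\int_Q(\gamma_1-\gamma_2)\,\mathbb D\varepsilon(U_\omega):\varepsilon(\mathbf U^*)\longrightarrow0.$$

Here $\mathbb D\varepsilon(U_\omega):\varepsilon(\mathbf U^*)=\operatorname{Re}(\zeta\mathbf U)\cdot\zeta\mathbf U^*+O(\mathsf e)$. The leading term is $O(\omega^{1/2}\mathsf e)$, and by (11) its integral along normals tends to $\frac\kappa2e^{i\pi/4}\phi\phi^*$. Thus $\int_\Sigma(\gamma_1-\gamma_2)\phi\phi^*=0$ for all $\phi^*$. Since $\phi>0$ on $\Sigma$, the claim follows. ∎

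To pass from the stiffness to the phase field we use short pulses. They change $\chi_t$ at one instant and leave the state almost unchanged.

**Lemma 3.3.** *Let $(h,\phi)$ be admissible, $t_0\in(0,T)$, $M>0$ and $0\le\psi\in C^\infty(\Gamma)$. Choose $0\le\eta\in C_c^\infty(\mathbb R)$ with $\eta(0)=1$ and put $\phi^\tau=\phi+M\psi\,\eta((t-t_0)/\tau)$.*

*Then $(h,\phi^\tau)$ is admissible for small $\tau>0$. As $\tau\to0$, its states converge to $(u_i,\chi_i)$ in $C([0,T];Y)$, and $\partial_t\chi_i^\tau(t_0)\to y_i^M$ in $Y$. The limits satisfy*

$$M^{-2}y_i^M\to-G\big(\beta_i(t_0)\psi^2\delta_\Gamma\big)\quad\text{in }Y\text{ as }M\to\infty.$$

**Proof.** Admissibility and convergence of the states follow from (5). By (6), the limit $y_i^M$ exists and satisfies, with all terms evaluated at $t_0$,

$$y_i^M=G\big(\mathcal F_i(u_i,\chi_i)-\xi_i(y_i^M)-\beta_i(\phi+M\psi)^2\delta_\Gamma\big)\le G\mathcal F_i(u_i,\chi_i).$$

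Thus $0\le\xi_i(y_i^M)\le C$ uniformly in $M$. Now divide by $M^2$. ∎

Suppose that $D\subset\overline\Omega$ and that $\gamma_1=\gamma_2$ on $D\times[0,T]$ for all admissible pairs. Then $\beta_1\partial_t\chi_1=\beta_2\partial_t\chi_2$ there. We apply this to $(h,\phi^\tau)$ and let first $\tau\to0$ and then $M\to\infty$. At every time we obtain

$$\beta_1\,G(\beta_1\psi^2\delta_\Gamma)=\beta_2\,G(\beta_2\psi^2\delta_\Gamma)\quad\text{on }D.\tag{14}$$

**Proposition 3.4 (Equality of the linearized Cauchy data).** *For every admissible pair, $\beta_1=\beta_2$ on $\overline\Sigma$. For every $(\dot h,j)\in\mathcal D$, the solutions of (7)–(8) for the two specimens satisfy*

$$\dot u_1=\dot u_2\quad\text{and}\quad\dot\chi_1=\dot\chi_2\qquad\text{on }\Sigma.$$

**Proof.** By Proposition 3.2, (14) holds with $D=\Gamma$. Multiply it by $\psi^2\not\equiv0$, integrate over $\Gamma$, and divide by $\int_\Gamma\psi^2G(\psi^2\delta_\Gamma)>0$. Since $G$ preserves nonnegativity, the $i$-th side then lies between the minimum and the maximum of $\beta_i^2$ on $\operatorname{supp}\psi$. Shrinking this support to a point gives $\beta_1=\beta_2$ on $\overline\Sigma$.

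As $\beta_1>0$ there, it follows that $\partial_t\chi_1=\partial_t\chi_2$ on $\Sigma$. Hence every admissible pair satisfies

$$u_1=u_2,\qquad \chi_1-\chi_2=\chi_1^0-\chi_2^0,\qquad \mathsf c_1'(\chi_1)\phi^2=\mathsf c_2'(\chi_2)\phi^2\qquad\text{on }\Sigma.$$

For $\dot h,\dot\phi\in C_c^\infty(\Sigma)$, the pair $(h+\lambda\dot h,\phi+\lambda\dot\phi)$ is admissible if $|\lambda|$ is small. Differentiating the three identities by Proposition 2.3 (ii), we obtain two linearized solutions with the same traces and the same data $(\dot h,j)$, where $j$ is given by (9).

It remains to show that these data are dense in $\mathcal D$. The functions $r=-2\beta_1\phi\dot\phi$ are dense in $L^2(\Sigma)$, so the pairs $(\dot h,r)$ are dense in $\mathcal D$. Put $\varkappa=\mathsf c_1''(\chi_1)\phi^2$. By Proposition 2.3 (i), the map $(\dot h,r)\mapsto(\dot h,r-\varkappa\dot\chi_1)$ is continuous on $\mathcal D$. It is also onto: given $(\dot h,j)$, solve (7)–(8) and take $r=j+\varkappa\dot\chi_1$. Density follows, and the equality of traces extends to $\mathcal D$ by continuity. ∎

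### 3.2 Wave packets for the linearized state system

Let $\mathsf H(\theta)=\max_{|a|=1}N(\theta)a\cdot a$ be the largest eigenvalue of $N(\theta)$. It is a maximum of uniformly positive definite quadratic forms in $\theta$. Hence $\mathsf H$ is even, homogeneous of degree two and strictly convex.

Let $\Theta$ be the set of all $\theta$ with $\mathsf H(\theta)=1$ at which $\mathsf H$ is differentiable. Almost every ray from the origin meets $\Theta$. By strict convexity and homogeneity, nonparallel $\theta\in\Theta$ have nonparallel gradients $\nabla\mathsf H(\theta)\neq0$.

Fix an admissible pair, $t_0\in(0,T)$, $\theta\in\Theta$, a unit vector $a$ with $N(\theta)a=a$, and a real function $\psi\in C_c^\infty(\mathbb R^n)$. Put $\mathsf v=\nabla\mathsf H(\theta)$. Choose $s_0>0$ such that $\operatorname{supp}\psi+s\mathsf v$ misses $\overline\Omega$ for $|s|\ge s_0/2$. For large $k$ set

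$$I=\Big(t_0-\frac{s_0}k,\,t_0+\frac{s_0}k\Big),\qquad \varrho=e^{k\theta\cdot x-k^2(t-t_0)},\qquad \Psi=\psi\big(x-k(t-t_0)\mathsf v\big).$$

We use the norm $\|w\|_k=\|\varrho w\|_{L^2(\Omega\times I)}$. In this subsection the initial time is the left endpoint of $I$, and constants are independent of $k$. Young's convolution inequality gives

$$\|\partial_t^{-1}w\|_k\le k^{-2}\|w\|_k.\tag{15}$$

**Lemma 3.5.** *There is a smooth vector field $a_1$, supported in $\operatorname{supp}\psi$, such that*

$$U_k=\varrho^{-1}(\psi a+k^{-1}a_1)\big(x-k(t-t_0)\mathsf v\big),\qquad U_k^*=\varrho\,(\psi a-k^{-1}a_1)\big(x-k(t-t_0)\mathsf v\big)$$

*satisfy $|(\partial_t+L)U_k|\le C\varrho^{-1}$ and $|\partial_t(\partial_t-L)U_k^*|\le Ck^2\varrho$.*

**Proof.** Let $N'[\eta]$ be the derivative of $N$ at $\theta$ in the direction $\eta$. In the moving variable,

$$\varrho(\partial_t+L)U_k=\Big(k^2(1-N(\theta))+k\big(N'[\nabla]-\mathsf v\cdot\nabla\big)-N(\nabla)\Big)(\psi a+k^{-1}a_1).$$

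The term of order $k^2$ vanishes. The term of order $k$ vanishes if

$$(1-N(\theta))a_1=\big(\mathsf v\cdot\nabla\psi-N'[\nabla\psi]\big)a.\tag{16}$$

For every unit vector $q\in\ker(1-N(\theta))$, the function $\eta\mapsto\mathsf H(\eta)-N(\eta)q\cdot q$ is nonnegative and vanishes at $\theta$. Hence $N'[\eta]q\cdot q=\mathsf v\cdot\eta$ for all $\eta$. By polarization, the right-hand side of (16) is orthogonal to $\ker(1-N(\theta))$, so (16) is solvable.

The formula for $\varrho^{-1}(-\partial_t+L)U_k^*$ is the same with $k$ replaced by $-k$. One further time derivative costs a factor $k^2$. ∎

**Lemma 3.6.** *Let $R_t+\mathcal LR=F+\operatorname{Div}S$ on $I$ with zero initial value. Then*

$$k\|R\|_k+\|\varepsilon(R)\|_k\le C\big(\|F\|_k+k\|S\|_k\big).$$

**Proof.** Put $v=\varrho R$ and test with $\varrho^2R$. We have $\varrho\,\varepsilon(R)=\varepsilon(v)-k\theta\odot v$ and $\varrho^{-1}\varepsilon(\varrho^2R)=\varepsilon(v)+k\theta\odot v$. Therefore

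$$
\frac12\frac{d}{dt}\|v\|_{L^2}^2+\int_\Omega\mathbb D\varepsilon(v):\varepsilon(v)+k^2(1-N(\theta))v\cdot v=\int_\Omega\varrho F\cdot v-\varrho S:\big(\varepsilon(v)+k\theta\odot v\big).
$$

Since $N(\theta)\le1$ and $|I|=2s_0/k$, Young's inequality gives

$$\sup_I\|v\|_{L^2}^2+\|\varepsilon(v)\|^2_{L^2(\Omega\times I)}\le Ck^{-1}\big(\|F\|_k+k\|S\|_k\big)^2.$$

The claim follows because $\|R\|_k^2\le|I|\sup_I\|v\|_{L^2}^2$. ∎

We now use the freedom to choose $j$. Let $K$ be an open cube containing $\overline\Omega$, with one edge parallel to $\theta$. Let $\mathcal H\subset H^1(K)$ consist of the functions which are antiperiodic along this edge and periodic along the others. Let $\mathcal X$ be the space of all $\dot\chi$ with $\varrho\dot\chi\in H^1(I;\mathcal H)$ and zero initial value.

**Lemma 3.7.** *Let $k$ be large, $i\in\{1,2\}$ and $A\in L^2(\Omega\times I;\mathbb R^{n\times n}_{\rm sym})$. There is a unique $\dot\chi=\mathcal T_iA\in\mathcal X$ such that, for a.e. $t\in I$ and all $\varphi\in\varrho\mathcal H$,*

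$$\int_K\nabla(\dot\chi_t+\dot\chi)\cdot\nabla\varphi+\int_\Omega\big(m_i\dot\chi_t+V_i\dot\chi+E_i:A\big)\varphi=0.\tag{17}$$

*It satisfies*

$$\|\dot\chi E_i\|_k\le Ck^{-3/2}\|A\|_k,\qquad \|\dot\chi\|_k+\|\dot\chi_t\|_k\le Ck^{-1/4}\|A\|_k.$$

**Proof.** Equip $\mathcal H$ with the norm $|v|_k^2=k^2\|v\|_{L^2}^2+\|\nabla v\|_{L^2}^2$. By the Gagliardo–Nirenberg inequality,

$$\|v\|_{L^2}\le k^{-1}|v|_k,\qquad \|v\|_{L^4}\le Ck^{-1/4}|v|_k.\tag{18}$$

The operator $-\varrho\Delta\varrho^{-1}:\mathcal H\to\mathcal H^*$ is diagonal in the Fourier basis, with symbol

$$|\eta|^2-k^2|\theta|^2+2ik\,\theta\cdot\eta.$$

By antiperiodicity, $|\theta\cdot\eta|$ is bounded away from zero. Using the imaginary part for $|\eta|\le2k|\theta|$ and the real part otherwise, we bound the modulus of the symbol from below by $ck^{-1}(k^2+|\eta|^2)$. So the operator has an inverse of norm at most $Ck$.

Take $y=\dot\chi_t+\dot\chi$ as the unknown and put $[y]^2=\int_I|\varrho y|_k^2\,dt$. As in (15), $[\dot\chi]\le k^{-2}[y]$, and hence $[\dot\chi_t]\le2[y]$. By (18), the second integral in (17), viewed as a functional of $\varrho^{-1}\varphi$, has norm at most

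$$Ck^{-2}[y]+Ck^{-1/4}\|A\|_k$$

in $L^2(I;\mathcal H^*)$. For large $k$, a Neumann series gives a unique solution, and $[y]\le Ck^{3/4}\|A\|_k$. The stated bounds follow from (18). ∎

**Proposition 3.8 (Wave packets).** *For large $k$ there are data $(\dot h,j)\in\mathcal D$, vanishing outside $I$, such that the solutions of (7)–(8) for both specimens satisfy*

$$
\begin{gathered}
\|\varepsilon(\dot u_i)+k\varrho^{-1}\Psi\,\theta\odot a\|_k\le Ck^{-1/2},\qquad \|\dot u_1-\dot u_2\|_k\le Ck^{-3/2},\\
\|\dot\chi_iE_i\|_k\le Ck^{-1},\qquad \|\dot\chi_i\|_k+\|\partial_t\dot\chi_i\|_k\le Ck^{1/4}.
\end{gathered}\tag{19}
$$

**Proof.** Put $\dot h=\mathbb D\varepsilon(\partial_tU_k)\nu$. For $\dot u_i=U_k+R_i$ and $\dot\chi_i=\mathcal T_i\varepsilon(\dot u_i)$, the time integral of (7) reads

$$\partial_tR_i+\mathcal LR_i=-(\partial_t+L)U_k+\operatorname{Div}\partial_t^{-1}\big(\gamma_i\mathbf C\varepsilon(\dot u_i)+E_i\,\mathcal T_i\varepsilon(\dot u_i)\big).\tag{20}$$

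*Step 1: the first specimen.* On the right-hand side of (20) for $i=1$, replace $\varepsilon(\dot u_1)$ by a given field $A$. By (15) and Lemmas 3.6 and 3.7, the resulting map $A\mapsto\varepsilon(U_k+R_1)$ has Lipschitz constant $C/k$ in $\|\cdot\|_k$. Its fixed point solves (20). By Lemma 2.1, $\dot u_1\in H^1(I;H^1)$, so (7) holds.

By (17), the left-hand side of (8) annihilates $H_0^1(\Omega)$. It therefore equals $j\delta_\Gamma$ for some $j\in L^2(I;H^{-1/2}(\Gamma))$. We extend $j$ by zero.

*Step 2: the second specimen.* Let $(\dot u_2,\dot\chi_2)$ solve (7)–(8) for $\mathcal M_2$ with the same data. By Proposition 3.4, $\dot\chi_2=\dot\chi_1$ on $\Gamma\times I$. Extending $\dot\chi_2$ by $\dot\chi_1$ to $K\setminus\Omega$ thus gives an element of $\mathcal X$.

By (8), the integrals over $\Omega$ in (17) add up to $\langle j,\varphi\rangle$ for both specimens. The integrals over $K\setminus\Omega$ agree as well. Hence the extension solves (17) with $A=\varepsilon(\dot u_2)$. By uniqueness it equals $\mathcal T_2\varepsilon(\dot u_2)$, and (20) holds for $i=2$.

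*Step 3: estimates.* Lemma 3.5 gives $\|(\partial_t+L)U_k\|_k\le Ck^{-1/2}$, and clearly $\|\varepsilon(U_k)\|_k\le Ck^{1/2}$. Applying Lemma 3.6 to (20), we find

$$k\|R_i\|_k+\|\varepsilon(R_i)\|_k\le Ck^{-1/2}+Ck^{-1}\|\varepsilon(R_i)\|_k.$$

The last term is absorbed for large $k$. Since $\varrho\,\varepsilon(U_k)=-k\Psi\,\theta\odot a+O(1)$, the first line of (19) follows. The second line follows from Lemma 3.7. ∎

### 3.3 Derivation of the uniqueness result

**Proposition 3.9 (Interior determination).** *For every admissible pair, $\gamma_1=\gamma_2$ and $\beta_1=\beta_2$ on $\overline Q$.*

**Proof.** Take the solutions from Proposition 3.8. By Proposition 3.4, $z=\dot u_1-\dot u_2$ vanishes on $\Sigma$. The function $U_k^*$ vanishes on $\overline\Omega$ near both endpoints of $I$. Testing the difference of the two equations (7) with it gives

$$
\int_{\Omega\times I}z\cdot\partial_t(\partial_t-L)U_k^*=-\int_{\Omega\times I}\big(\gamma_1\mathbf C\varepsilon(\dot u_1)-\gamma_2\mathbf C\varepsilon(\dot u_2)+\dot\chi_1E_1-\dot\chi_2E_2\big):\varepsilon(U_k^*).
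$$

By (19) and Lemma 3.5, the left-hand side is $O(k^{-3/2}\cdot k^2\cdot k^{-1/2})=O(1)$. On the right we use (19), together with $\varepsilon(U_k^*)=\varrho\,(k\Psi\,\theta\odot a+O(1))$ and $\mathbf C(\theta\odot a):(\theta\odot a)=1/\mu$. This yields

$$k^2\int_{\Omega\times I}(\gamma_1-\gamma_2)\Psi^2=O(1).$$

Let $q=(\gamma_1-\gamma_2)(\cdot,t_0)$, extended by zero to $\mathbb R^n$. Divide by $k$, substitute $s=k(t-t_0)$ and let $k\to\infty$. We obtain

$$\int_{\mathbb R^n}\psi(x)^2\int_{\mathbb R}q(x+s\mathsf v)\,ds\,dx=0.$$

Since $\psi$ is arbitrary, the inner integral vanishes almost everywhere. So the Fourier transform $\hat q$ vanishes on $\mathsf v^\perp$.

As $\theta$ ranges over $\Theta$, we get infinitely many different hyperplanes $\mathsf v^\perp$. Every homogeneous term in the Taylor series of the entire function $\hat q$ vanishes on all of them and is therefore zero. Thus $q=0$, and $\gamma_1=\gamma_2$ on $\overline Q$ by continuity.

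Now (14) holds with $D=\overline\Omega$. Take $\psi=1$ there. By Proposition 3.4, $G(\beta_1\delta_\Gamma)=G(\beta_2\delta_\Gamma)>0$, and so $\beta_1=\beta_2$ on $\overline Q$. ∎

The packets carry only the strains $\theta\odot a$ with $a$ a top eigenvector of $N(\theta)$. The next lemma will show that these strains suffice to recover the displacement, whatever the anisotropy.

We call a subspace $X\subset\mathbb R^{n\times n}_{\rm sym}$ *rich* if for every $\eta\neq0$ there is $v\neq0$ with $\eta\odot v\in X$. By compactness of the unit sphere, it is enough to check this for a dense set of $\eta$.

**Lemma 3.10.** *For $n\in\{2,3\}$, any two rich subspaces have a nonzero common element.*

**Proof.** Let $X$ be rich. Consider the semialgebraic set of pairs $(\eta,A)$ with $|\eta|=1$ and $0\neq A\in X\cap(\eta\odot\mathbb R^n)$. It has dimension at least $n$. A nonzero quadratic form has at most two linear factors up to scaling, so the projection $(\eta,A)\mapsto A$ has finite fibres. Its image $X_0\subset X$ thus has dimension at least $n$, and $\dim X\ge n$.

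By a dimension count, this settles $n=2$. It also settles $n=3$ unless both subspaces have dimension three. In that case we show that $X=v\odot\mathbb R^3$ for some $v\neq0$. This suffices, because $v\odot\mathbb R^3$ and $v'\odot\mathbb R^3$ both contain $v\odot v'$.

The set $X_0$ now contains a ball of $X$ and consists of singular matrices. Hence $\det\equiv0$ on $X$. The ball contains a matrix of rank two, since the midpoint of two nonproportional symmetric matrices of rank one has rank two. After a linear change of coordinates we may therefore assume $e_1\odot e_2\in X$.

Expanding $\det(2e_1\odot e_2+sA)=0$ to second order in $s$ gives $A_{33}=0$ and $A_{13}A_{23}=0$ for all $A\in X$. One of the two linear factors vanishes identically on $X$, say $A_{23}$. Then $0=\det A=-A_{13}^2A_{22}$ on $X$. The case $A_{13}\equiv0$ contradicts richness for $\eta=e_3$. Hence $A_{22}\equiv0$, that is, $X=e_1\odot\mathbb R^3$. ∎

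We can now prove the main result.

**Theorem 3.11.** *Let $\mathcal M_1,\mathcal M_2$ satisfy (A1)–(A5) with the same $\Omega,\mathbf C,\mu$. Let $b\in\mathcal B$, let $(u_i,\chi_i)$ be the solutions of (1) with load $b$, and assume (M1).*

*(i) If (M2) holds, then $\mathsf c_1(\chi_1)=\mathsf c_2(\chi_2)$ and $\mathsf c_1'(\chi_1)=\mathsf c_2'(\chi_2)$ on $\overline Q$.*

*(ii) If (M3) holds, then there is a constant $\alpha\in\mathbb R$ such that*

$$u_2=u_1,\qquad \chi_2=\chi_1+\alpha,\qquad \ell_2=\ell_1\qquad\text{in }Q.$$

*In particular $(u_2^0,v_2^0,\chi_2^0)=(u_1^0,v_1^0,\chi_1^0+\alpha)$. Furthermore,*

$$\mathsf c_2(\cdot+\alpha)=\mathsf c_1\ \text{ and }\ f_2'(\cdot+\alpha)=f_1'\ \text{ on }\chi_1(\overline Q),\qquad \xi_2=\xi_1\ \text{ on }\partial_t\chi_1(\overline Q).$$

**Proof.** The pair $(h,\phi)=(0,\lambda t)$ is admissible for small $\lambda>0$. As $\lambda\to0$, its states converge in $\mathcal U\times C^1([0,T];Y)$ to the states in the theorem. It is therefore enough to prove the corresponding identities for the states of admissible pairs. Part (i) is then Proposition 3.9. Now assume (M3).

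*Step 1: the phase field.* We have $\gamma_1=\gamma_2$ and $\beta_1=\beta_2>0$ on $\overline Q$. By the chain rule, $\chi_1$ and $\chi_2$ have the same space-time gradient. So $\chi_2-\chi_1$ is a constant $\alpha$. It equals $\chi_2^0-\chi_1^0$ and hence does not depend on the admissible pair. The differentiation and density argument of Proposition 3.4 now gives $\dot\chi_1=\dot\chi_2$ in all of $Q$, for all data in $\mathcal D$.

*Step 2: the displacement.* Take the packets of Proposition 3.8 and subtract the two equations (8). By Step 1,

$$E_1:\varepsilon(\dot u_1)-E_2:\varepsilon(\dot u_2)=(m_2-m_1)\partial_t\dot\chi_1+(V_2-V_1)\dot\chi_1\quad\text{a.e. in }\Omega\times I.$$

Multiply by $\varrho$ and take the norm of $L^1(\Omega\times I)$. The functions $m_i,V_i,E_i$ have norm $O(k^{-1/2})$ in $L^2(\Omega\times I)$. Thus (19) yields

$$k\int_{\Omega\times I}|\Psi|\,\big|(E_1-E_2):(\theta\odot a)\big|\le Ck^{-1/4}.$$

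Let $k\to\infty$ and recall that $E_i\in C([0,T];L^4)$. Since $\psi$ is arbitrary and $\beta_1=\beta_2>0$, the function $z=(u_1-u_2)(t_0)$ satisfies

$$\mathbf C\varepsilon(z):(\theta\odot a)=0\quad\text{a.e. in }\Omega.$$

Let $X$ be the span of all $\theta\odot a$ with $\theta\in\Theta$ and $N(\theta)a=a$. This space is rich. Let $X'$ be its orthogonal complement with respect to the scalar product $\mathbf CA:A'$. We have shown that $\varepsilon(z)\in X'$ almost everywhere.

By Proposition 3.2, $z\in H_0^1(\Omega)$. Extend it by zero. Then the real and imaginary parts of $\eta\odot\hat z(\eta)$ belong to $X'$ for all $\eta$. If $z\ne0$, the analytic function $\hat z$ is nonzero on a dense set, and $X'$ is rich too. This contradicts Lemma 3.10. Hence $u_1=u_2$, and (3) gives $\ell_1=\ell_2$.

*Step 3: the damage law.* Subtracting the two equations (4), we find for every admissible pair

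$$f_1'(\chi_1)+\xi_1(\partial_t\chi_1)=f_2'(\chi_2)+\xi_2(\partial_t\chi_1)\quad\text{on }\overline Q.\tag{21}$$

Apply (21) at time $t_0$ to the pairs $(h,\phi^\tau)$ of Lemma 3.3 with $\psi=1$. Since $G(\beta_1\delta_\Gamma)>0$, we can fix $M$ so large that $y_1^M<0$ on $\overline\Omega$. For small $\tau$ both $\xi$-terms then vanish. Letting $\tau\to0$ gives $f_1'(\chi_1)=f_2'(\chi_2)$ at time $t_0$, and hence on $\overline Q$. By (21), also $\xi_1(\partial_t\chi_1)=\xi_2(\partial_t\chi_1)$. ∎

**Remark 3.12.**

(i) *The constant $\alpha$ cannot be recovered.* Replacing $(\mathsf c,f,\chi^0)$ by $(\mathsf c(\cdot-\alpha),f(\cdot-\alpha),\chi^0+\alpha)$ leaves $\Lambda$ unchanged.

(ii) *Assumption (M3) cannot be dropped from part (ii).* Suppose that $\mathsf c_1$ equals a constant $\bar c$ on an open interval, and that $\chi_1$ takes a value in this interval at some point of $Q$. For the coefficients in [7, Example 2.1] this happens wherever $\chi_1<0$. Let $w\ne0$ be smooth and supported near that point. Define $\mathcal M_2$ by adding $w_{tt}+Lw_t+\mu^{-1}\bar c\,Lw$ to $\ell_1$. If $\delta_0$ is small, its state is $(u_1+w,\chi_1)$ for every load in (M1). So (M1) holds although $u_2\neq u_1$. It is the coupling to the damage law that makes the volume force visible.

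(iii) *Consequence for optimal control.* Suppose that $\mathsf c_1'>0$ on $\mathbb R$, that $\Lambda_1=\Lambda_2$ on $\mathcal B$, and that $\chi_1^0$ and $\chi_2^0$ agree at one point. Then the two control-to-state mappings coincide. The control problem of [8] thus has the same reduced cost functional and the same minimizers for both specimens.

## 4 Conclusion and perspectives

Boundary forces can probe the damage process which they control. Suppose that the viscosity tensor is known and that the stiffness has positive derivative along the evolution. By Theorem 3.11, the surface response then determines the interior state and the nonlinearities along that evolution, up to a shift of the phase field. We close with questions which our proof does not answer.

- *Exact irreversibility.* If $\xi$ is replaced by $\partial I_{(-\infty,0]}$, the rate $\chi_t$ solves an obstacle problem. Lemma 3.7 needs $m=1+\xi'(\chi_t)$ to be bounded and does not cover this case.
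- *Stability and bounded loads.* We have proved uniqueness only, and from infinitely many experiments. The test loads change the phase field arbitrarily little, but their amplitudes and frequencies are unbounded. It would be useful to know what can be recovered under the box constraints of [8].
- *Unknown viscosity and partial data.* We assumed that $\mathbb D$ is known and constant, and we used the whole boundary. Damage-dependent viscosities and measurements on a part of $\Gamma$ are not covered.
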